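\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hm}{\widehat m}
\newcommand{\hu}{\widehat u}
\allowdisplaybreaks

\title{Shallow Diffusion Controllers: Limits, Exact Price and Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward finetuning of a diffusion model presumes that the optimal control correction is no harder to compute than the pretrained score. We determine when this holds, measuring hardness by depth. Suppose a backbone of polylogarithmic depth has excess pretraining loss $d^{-a}$ in dimension $d$, where $a$ is not an integer. For every continuous reward $r$ of finitely many coordinates, we compute the exact worst-case regret of finetuning at polylogarithmic depth. It is an explicit function of how well $e^{r/\tau}$ is approximated by polynomials of degree $\lfloor a\rfloor$, where $\tau$ is the Kullback--Leibler (KL) regularization coefficient. The lower bound assumes only $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$. It covers side networks, LoRA and full finetuning, with unlimited training. The matching upper bound is unconditional and is attained by a training-free gray-box controller. For a parity reward, even an exponentially accurate backbone can have prompts on which shallow finetuning gains nothing, although half of its samples already earn the maximal reward. The main tool is a secret-sharing scheme with a sharp threshold under Gaussian noise, which embeds any serial computation in a distribution with an accurate shallow score.
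\end{abstract}

\section{Introduction}
A pretrained diffusion model \citep{ho} is usually aligned with a reward by training a network of about the same depth. One updates its weights \citep{black,fan}, inserts low-rank adapters \citep{hu}, or attaches a side network. \citet{yang} unify these methods through linearly-solvable Markov decision processes (LS-MDPs) \citep{todorov}. They write the optimal score as the pretrained score plus a correction, and learn the correction with a small \emph{gray-box} network that sees only the outputs of the frozen backbone. In their supervised and reward-weighted experiments, this network outperforms white-box LoRA.

Their representation result places no bound on the complexity of the correction, and there is a reason to doubt that one exists. The correction anticipates the reward of the finished image, which the backbone produces only after many sequential evaluations. Two questions follow. When can the optimal controller be computed at a depth comparable to that of the backbone? When it cannot, how much value is lost, and does white-box access recover any of it?

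\subsection{Our contribution}
We answer both questions in the worst case over backbones. Call a network \emph{shallow} if it has polynomial size and polylogarithmic depth.

\begin{itemize}
\item \textbf{The exact price of shallow control} (Theorem~\ref{thm:main}). At excess pretraining loss $d^{-a}$, the worst-case regret of the best shallow controller is $\tau\psi(\Delta_{\lfloor a\rfloor})$. Here $\Delta_q$ is the multiplicative error of the best degree-$q$ approximation of $e^{r/\tau}$, on a logarithmic scale, and $\psi$ is explicit. Each factor of $d$ in pretraining accuracy buys exactly one degree.

\item \textbf{An optimal gray-box parameterization} (Section~\ref{sec:param}). This regret is attained by combining a constant number of parallel backbone evaluations at perturbed inputs. White-box access and training do not improve the worst case.

\item \textbf{Serial computation inside accurate shallow models} (Proposition~\ref{prop:embed}). Any polynomial-size circuit can be embedded in a distribution whose score is approximated by a shallow network with exponentially small error. As a result, finetuning can require much more depth than pretraining even when the target is one bit of KL divergence away (Corollary~\ref{cor:parity}).
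\end{itemize}

\subsection{Related work}
\paragraph{Complexity of steering diffusion models.}
\citet{gupta} prove that posterior sampling is cryptographically hard even when the prior has an efficient score. Their construction also stores information in features that noise erases. \citet{mrr1,mrr2} give algorithms for linear and low-dimensional convex rewards, and prove NP-hardness for a rank-one quadratic reward with exponentially large entries. They assume exact scores and leave open the effect of score errors. These hardness results need very strong tilts. Our rewards are bounded, so rejection sampling succeeds after $O(1)$ rollouts. The difficulty lies only in replacing the rollouts by a network. \citet{lin} prove expressivity barriers of a related kind for autoregressive models.

\paragraph{Depth of diffusion sampling.}
\citet{anari} and \citet{xun} prove oracle lower bounds on the number of sequential queries needed for sampling. Both hide information at thresholds that the sampler must locate. \citet{liu} shows that a diffusion sampler can simulate a Turing machine if its network need not be a score, and gives a $\mathsf{TC}^0$ upper bound for exact scores through a dimension-dependent convergence rate. Our networks are accurate scores in growing dimension, and the controller may inspect them. Our thresholds are an extreme form of the critical windows of \citet{lichen}.

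\paragraph{Techniques.}
We alternate splitting and repetition as in \citet{valiant}, \citet{benaloh} and \citet{arikan}. The duality between polynomial approximation and moment matching is classical; see \citet{bogdanov} for its use in secret sharing and \citet{wu} for Gaussian mixtures. The last step of our reduction is the minimax argument behind boosting and hard-core sets \citep{freund,impagliazzo}.

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean norm and $\osc f=\max f-\min f$. The Hellinger distance is given by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, so that $\TV\le H$ and $H^2\le2\TV$. Asymptotic notation refers to $d\to\infty$ and is uniform over prompts, data laws and backbones. Constants may depend on $r$, $\tau$, $a$ and the fixed parameters of a construction.

\section{Preliminaries}
\paragraph{Diffusion models.}
For each prompt $c$, a string of at most $d$ bits, let $p=p(\cdot|c)$ be a data law on $[-1,1]^d$. We usually suppress $c$. We index noise by the signal-to-noise ratio $\gamma$ and write
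\[
Y_\gamma=\gamma X+B_\gamma,\qquad X\sim p,
\]
where $B$ is an independent Brownian motion. Let $p^\gamma$ be the law of $Y_\gamma$. Given $Y_\gamma$, the earlier path is a Brownian bridge independent of $X$. The posterior of $X$ given $Y_\gamma=y$ is proportional to $e^{\ip xy-\gamma\norm x^2/2}p(dx)$, and its mean $m(y,\gamma)$ is the \emph{denoiser}, an affine transform of the score.

We fix the step size $h=d^{-2}$ and the horizon $T=d^3$, and put $m_t=m(\cdot,th)$. A \emph{backbone} is a collection of maps $\hm_t:\RR^d\to[-1,1]^d$. Its \emph{excess loss} is
\begin{equation}
\Lcal_p(\hm)=h\sum_{t=0}^{T-1}\EE\norm{\hm_t(Y_{th})-m_t(Y_{th})}^2 .
\end{equation}
This is the excess denoising loss under the likelihood weighting, summed over coordinates.

\paragraph{KL-regularized control \citep{yang}.}
A \emph{controller} chooses $u_t=u_t(y_0,\dots,y_t,c)\in\RR^d$ and runs
\begin{equation}\label{eq:chain}
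y_0=0,\qquad y_{t+1}=y_t+h\big(\hm_t(y_t)+u_t\big)+\sqrt h\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d).
\end{equation}
The output $\widehat x$ is $y_T/d$, clipped to the cube. This is the DDPM sampler of \citet{yang} in the variables $\gamma=\bar\alpha/(1-\bar\alpha)$ and $y=\sqrt{\bar\alpha}\,x/(1-\bar\alpha)$. Let $\PP_u$ be the law of the path, so that $\KL(\PP_u\|\PP_0)=\EE_u\frac h2\sum_t\norm{u_t}^2$. The value, the LS-MDP optimum and the regret are
\begin{equation}
V(u)=\EE_u\,r(\widehat x)-\tau\KL(\PP_u\|\PP_0),\qquad
V^\star=\tau\log\EE_0\,e^{r(\widehat x)/\tau},\qquad \Reg(u)=V^\star-V(u).
\end{equation}
We write $p^\star\propto e^{r/\tau}p$ for the finetuning target.

\paragraph{Shallow networks.}
A family of backbones or controllers, indexed by an infinite set of dimensions, is \emph{shallow} if it is computed by non-uniform Boolean circuits of fan-in two, size $d^{O(1)}$ and depth $(\log d)^{O(1)}$. Real numbers are encoded in fixed point with $d^{O(1)}$ bits. Sums, products, quotients and exponentials can be computed to this precision by such circuits \citep{reif}. We always take enough bits to make rounding errors smaller than $2^{-d}$, which affects none of our estimates.

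The class contains U-Nets and transformers of polynomial width with polylogarithmically many layers. If $f$ is a shallow finetuned denoiser and the backbone is shallow, then $u=f-\hm$ is a shallow controller. Its weights may depend arbitrarily on the backbone, the data law and the reward. It may read the whole visible trajectory, but computation carried between steps in a hidden state counts toward its depth.

Our lower bounds assume $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$, that is, some polynomial-time function has no shallow circuits.

\section{The Price of Shallow Control}
\subsection{Main results}
Let $r$ be a continuous function of the first $k$ coordinates. Define
\begin{align}
\Delta_q&=\min\big\{\osc(r/\tau-\log w):\ w\text{ is a polynomial of degree}\le q,\ w>0\text{ on }[-1,1]^k\big\},\label{eq:Delta}\\
\psi(\Delta)&=\max_{\pi\in[0,1]}\big\{\log(1-\pi+\pi e^\Delta)-\pi\Delta\big\}.
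\end{align}
The minimum exists by compactness. The function $\psi$ is continuous and increasing, with $\psi(\Delta)\sim\Delta^2/8$ as $\Delta\to0$ and $\psi(\Delta)\sim\Delta$ as $\Delta\to\infty$.

\begin{theorem}[exact price of shallow control]\label{thm:main}
Fix $k$, a continuous reward $r:[-1,1]^k\to\RR$, a coefficient $\tau>0$ and a non-integer $a>0$. Let $q=\lfloor a\rfloor$.
\begin{enumerate}
\item[(i)] There is a gray-box controller, depending only on $(r,\tau,a,d)$, such that for every data law and every backbone with $\Lcal_p(\hm)\le d^{-a}$,
\[
\Reg(u)\le\tau\psi(\Delta_q)+o(1).
\]
It makes $O(1)$ parallel backbone calls per step, and it is shallow whenever the backbone is.
\item[(ii)] Assume $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$. For every $\eta>0$ there is a family of data laws and shallow backbones, with $\Lcal_p(\hm)\le d^{-a}$ for every prompt, on which every shallow controller has
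\[
\limsup_{d\to\infty}\ \max_c\ \Reg(u)\ge\tau\psi(\Delta_q)-\eta .
\]
On the same family, a controller of polynomial size and unrestricted depth has regret $o(1)$.
\end{enumerate}
\end{theorem}
The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

The price is therefore a staircase in $a$. It vanishes exactly when $e^{r/\tau}$ is a polynomial of degree less than $a$. For $a<1$ it equals $\tau\psi(\osc r/\tau)$, the worst-case regret of not finetuning at all. As an example, take $r(x)=\tau\log(1+x_1^2)$, for which $\Delta_0=\Delta_1=\log2$ and $\Delta_2=0$. At loss $d^{-1.99}$, no shallow method has a better guarantee than doing nothing. At loss $d^{-2.01}$, a training-free method is asymptotically optimal.

For rewards of growing degree, the obstruction survives exponentially accurate pretraining.

\begin{corollary}[no gain from shallow finetuning]\label{cor:parity}
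Assume $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$ and fix $\tau>0$. There are shallow backbones with $\Lcal_p(\hm)\le2^{-d^{\Omega(1)}}$, parity rewards with values in $\{0,1\}$, and sets of prompts on which
\[
V(0)=\tfrac12+o(1),\qquad V^\star\ge1-\tau\log2-o(1),
\]
while every shallow controller has $\liminf_d\min_cV(u)\le\frac12$.
\end{corollary}

Supervised finetuning and reward-weighted regression minimize $\Lcal_{p^\star}$ instead of maximizing $V$. They meet the same barrier.

\begin{corollary}[the finetuned score is not shallow]\label{cor:score}
Take the family of Corollary~\ref{cor:parity}, or that of Theorem~\ref{thm:main}(ii) with $\eta<\tau\psi(\Delta_q)$. Then no shallow $f$ satisfies $\max_c\Lcal_{p^\star}(f)\to0$.
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cor}. A complexity assumption is unavoidable for these families. They have near-optimal controllers of polynomial size, so an unconditional lower bound would itself prove $\mathsf P\not\subset\mathsf{NC}/\mathrm{poly}$.

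\subsection{Serial computation inside a shallow backbone}
In the hard instances, the sampler first makes a random choice and then spends many steps computing whether that choice earns a high reward. The backbone only has to perform the next gate of this computation. The controller needs the final result at the time of the choice.

The obstacle is that a denoiser must predict all coordinates at once, including those that record future gates. We therefore encode each gate in a block whose noisy law hardly depends on the gate's value until its turn comes. The block must become decodable almost immediately afterwards, since polynomially many turns have to fit into a polynomial range of noise levels.

\begin{lemma}[sharp-threshold secret sharing]\label{lem:gadget}
There is an absolute constant $C$ with the following property. Let $n\ge2$, $0<\gamma'\le\frac14$ and $0<\gamma\le(1-1/n)\gamma'$. There are laws $\sigma_+,\sigma_-$ on $\{\pm1\}^D$, with $D\le n^C/\gamma'$, such that
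\[
\TV(\sigma_+^\gamma,\sigma_-^\gamma)\le2^{-n},\qquad \TV(\sigma_+^{\gamma'},\sigma_-^{\gamma'})\ge1-2^{-n}.
\]
The functions $Z_\pm(y)=\EE_{\sigma_\pm}e^{\ip xy}$ are computed from the numbers $e^{\pm y_i}$ and positive constants by $O(D)$ additions and multiplications, in depth $O(\log D)$.
\end{lemma}
The proof is given in Appendix~\ref{app:gadget}.

A \emph{program} of length $J$ generates signs $s_1,\dots,s_J$ in order. Each sign is either fresh and uniform, or a fixed function of two earlier signs or prompt bits.

\begin{proposition}[embedding]\label{prop:embed}
There is an absolute integer $C_0$ with the following property. Fix an integer $\beta\ge1$. For large $J$, put $\gamma_0=J^{-\beta}$ and $d=J^{C_0+\beta}$. Take a program of length $J$ and laws $\mu_\pm$ on $[-1,1]^k$, $k\le J$, with shallow denoisers. Let $H_0=H(\mu_+^{3\gamma_0},\mu_-^{3\gamma_0})$. Then one can generate $X\sim p(\cdot|c)$ from the signs so that its first $k$ coordinates have conditional law $\mu_{s_J}$, and the following hold.
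\begin{enumerate}
\item[(a)] Some shallow backbone has $\Lcal_p(\hm)\le200J^{C_0}H_0^2+2^{-J}$ for every prompt.
\item[(b)] Suppose $s_1,\dots,s_\ell$ are fresh. There are a step $t_*$, a decoder and a path law $\mathbb Q$, all independent of $c$, such that the decoder recovers $s_1,\dots,s_\ell$ from $Y_{t_*h}$ with probability at least $1-2^{-J}$, and the law of $(Y_{th})_{t\le t_*}$ is within $H_0+2^{-J}$ of $\mathbb Q$ in total variation.
\end{enumerate}
\end{proposition}
The proof is given in Appendix~\ref{app:embed}. If $\mu_+$ and $\mu_-$ share their moments up to degree $q$, then $H_0^2=O(\gamma_0^{q+1})$. For large $\beta$ we have $\gamma_0\approx1/d$, which explains the exponent in Theorem~\ref{thm:main}.

\section{An Optimal Shallow Controller: Parameterization}\label{sec:param}
Let $w$ attain the minimum in \eqref{eq:Delta}. Put
\[
\delta=\frac{a-q}{2q+1},\qquad \lambda=d^{-1/2-\delta},\qquad w_-=\tfrac12\min_{[-1,1]^k}w .
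\]
Replacing each $x_i$ by $(e^{\lambda x_i}-1)/\lambda$ turns $w$ into a signed sum of exponentials:
\begin{equation}\label{eq:wlambda}
w_\lambda(x)=\sum_{\alpha\in\mathbb Z_{\ge0}^k,\ |\alpha|_1\le q}\kappa_\alpha e^{\lambda\ip\alpha x},\qquad |\kappa_\alpha|=O(\lambda^{-q}),\qquad \max|w_\lambda-w|=O(\lambda).
\end{equation}
We regard $\alpha$ as a vector in $\RR^d$. Let $(z_i,\nu_i)$ be the nodes and weights of the $(q+1)$-point Gauss--Legendre rule on $[0,1]$. Set $\hu_t=0$ if $th<d^{-1-\delta}$. Otherwise, set
\begin{equation}\label{eq:controller}
\widehat\rho_\alpha=\exp\Big(\lambda\sum_i\nu_i\ip\alpha{\hm_t(y+z_i\lambda\alpha)}\Big),\qquad
\hu_t(y)=\frac{\sum_\alpha\kappa_\alpha\widehat\rho_\alpha\,\big(\hm_t(y+\lambda\alpha)-\hm_t(y)\big)}{\max\{w_-,\ \sum_\alpha\kappa_\alpha\widehat\rho_\alpha\}} .
\end{equation}

\begin{proposition}\label{prop:param}
Let $m'$ be the denoiser of $p'\propto w_\lambda p$. If $\Lcal_p(\hm)\le d^{-a}$, then
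\[
h\sum_{t<T}\EE_p\norm{(\hu_t-m_t'+m_t)(Y_{th})}^2=O(d^{-\delta}).
\]
\end{proposition}
The proof is given in Appendix~\ref{app:upper}. The controller of Theorem~\ref{thm:main}(i) applies $\hu$ and switches off once its accumulated KL cost would exceed a budget of order $d^{\delta/4}$. The budget limits the cost on rare paths where the backbone is unreliable.

\paragraph{Relationship to existing parameterizations.}
Proposition~2 of \citet{yang} expands the correction in Fourier features of one backbone output. Its coefficients are unrestricted functions of the prompt, so it is consistent with our lower bound. The fact that a linear tilt shifts the input of the denoiser is used by \citet{mrr1}, and the link between derivatives of the score and posterior moments by \citet{meng}. At high noise, a shift of constant size leaves the region where the training loss constrains the backbone. The shifts in \eqref{eq:controller} stay inside that region, at the cost of multiplying the squared error by about $d^q$. Theorem~\ref{thm:main}(ii) shows that this exponent cannot be lowered.

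\section{Conclusion}
Whether a diffusion model admits a shallow controller is governed, in the worst case, by its pretraining accuracy and by polynomial approximation of $e^{r/\tau}$. We computed the resulting regret exactly and gave a gray-box controller that attains it.

The exact constant is proved for rewards of a fixed number of coordinates and non-integer $a$. The hard distributions are constructed and their dimension is a large polynomial, so they do not show that natural images are hard to steer. They do show that any better guarantee must use more structure in the data, or more sequential computation, such as rollouts or a recurrent hidden state.

\begin{thebibliography}{99}\small
\bibitem[Anari et al.(2024)]{anari} N.~Anari, R.~Gao, A.~Rubinstein. Parallel sampling via counting. STOC, 2024.
\bibitem[Ar{\i}kan(2009)]{arikan} E.~Ar{\i}kan. Channel polarization. \emph{IEEE Trans. Inf. Theory}, 2009.
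\bibitem[Benaloh and Leichter(1988)]{benaloh} J.~Benaloh, J.~Leichter. Generalized secret sharing and monotone functions. CRYPTO, 1988.
\bibitem[Black et al.(2024)]{black} K.~Black et al. Training diffusion models with reinforcement learning. ICLR, 2024.
\bibitem[Bogdanov et al.(2016)]{bogdanov} A.~Bogdanov, Y.~Ishai, E.~Viola, C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.
\bibitem[Fan et al.(2023)]{fan} Y.~Fan et al. DPOK: Reinforcement learning for fine-tuning text-to-image diffusion models. NeurIPS, 2023.
\bibitem[Freund(1995)]{freund} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Inf. Comput.}, 1995.
\bibitem[Gupta et al.(2024)]{gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, Z.~Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.
\bibitem[Ho et al.(2020)]{ho} J.~Ho, A.~Jain, P.~Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
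\bibitem[Hu et al.(2022)]{hu} E.~Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
\bibitem[Impagliazzo(1995)]{impagliazzo} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.
\bibitem[Li and Chen(2024)]{lichen} M.~Li, S.~Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. ICML, 2024.
\bibitem[Lin et al.(2021)]{lin} C.-C.~Lin, A.~Jaech, X.~Li, M.~Gormley, J.~Eisner. Limitations of autoregressive models and their alternatives. NAACL, 2021.
\bibitem[Liu(2025)]{liu} Y.~Liu. Perfect diffusion is $\mathsf{TC}^0$ -- bad diffusion is Turing-complete. Preprint, 2025.
\bibitem[Meng et al.(2021)]{meng} C.~Meng, Y.~Song, W.~Li, S.~Ermon. Estimating high order gradients of the data distribution by denoising. NeurIPS, 2021.
\bibitem[Moitra et al.(2026a)]{mrr1} A.~Moitra, A.~Risteski, D.~Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.
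\bibitem[Moitra et al.(2026b)]{mrr2} A.~Moitra, A.~Risteski, D.~Rohatgi. The tractability landscape of diffusion alignment. arXiv:2605.11361.
\bibitem[Montanari(2023)]{montanari} A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
\bibitem[Reif and Tate(1992)]{reif} J.~Reif, S.~Tate. On threshold circuits and polynomial computation. \emph{SIAM J. Comput.}, 1992.
\bibitem[Todorov(2006)]{todorov} E.~Todorov. Linearly-solvable Markov decision problems. NeurIPS, 2006.
\bibitem[Valiant(1984)]{valiant} L.~Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms}, 1984.
\bibitem[Wu and Yang(2020)]{wu} Y.~Wu, P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 2020.
\bibitem[Xun and Price(2026)]{xun} Z.~Xun, E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\bibitem[Yang et al.(2026)]{yang} T.~Yang, M.~Ryu, C.-W.~Hsu, G.~Tennenholtz, Y.~Chi, C.~Boutilier, B.~Dai. Diffusion Controller: Framework, algorithms and parameterization. arXiv:2603.06981.
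\end{thebibliography}

\appendix
\section{Missing Proofs}
\paragraph{Notation.}
Let $\TT_p$ be the law of $(Y_{th})_{t\le T}$ when $X\sim p$. We use the standard representation $dY_\gamma=m(Y_\gamma,\gamma)\,d\gamma+dW_\gamma$, where $W$ is a Brownian motion and $m(Y_\gamma,\gamma)$ is a martingale \citep{montanari}. Since $Y_{Th}/d=X+\mathcal N(0,I_d/d)$, the output computed from this path satisfies
\begin{equation}\label{eq:output}
\EE|r(\widehat x)-r(X)|=o(1).
\end{equation}

\subsection{Three auxiliary lemmas}
The first lemma is the usual Girsanov estimate.

\begin{lemma}\label{lem:disc}
Let $\PP$ be the law of \eqref{eq:chain} with a bounded total drift $f_t(y_t)$. Then $\KL(\TT_p\|\PP)\le\frac12(hd+\Lcal_p(f))$.
\end{lemma}
\begin{proof}
Write $M_\gamma=m(Y_\gamma,\gamma)$. By Girsanov's theorem and data processing, the divergence is at most
\[
\frac12\sum_t\int_{th}^{(t+1)h}\EE\norm{M_\gamma-f_t(Y_{th})}^2d\gamma .
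\]
The integrand equals $\EE\norm{M_\gamma-M_{th}}^2+\EE\norm{M_{th}-f_t(Y_{th})}^2$. The first term is at most $\EE\norm{M_{(t+1)h}}^2-\EE\norm{M_{th}}^2$, and these differences sum to at most $d$.
\end{proof}

Since $hd=1/d$, Pinsker's inequality and \eqref{eq:output} show that $\Lcal_p(\hm)=o(1)$ implies
\begin{equation}\label{eq:Vstar}
\TV(\PP_0,\TT_p)=o(1),\qquad V^\star=\tau\log\EE_p\,e^{r/\tau}+o(1).
\end{equation}

\begin{lemma}\label{lem:verify}
Let $dp'/dp=O(1)$, let $m'$ be the denoiser of $p'$, and put $v_t=m'_t-m_t$. Suppose bounded maps $\hu_t$ satisfy
\[
\frac1d+\Lcal_p(\hm)+h\sum_t\EE_p\norm{(\hu_t-v_t)(Y_{th})}^2\le\zeta=o(1).
\]
Let $u_t=\hu_t(y_t)$ if $\frac h2\sum_{j\le t}\norm{\hu_j(y_j)}^2\le\zeta^{-1/4}$, and $u_t=0$ otherwise. Then $\Reg(u)\le\tau\KL(p'\|p^\star)+o(1)$. If $\hu$ is shallow, so is $u$.
\end{lemma}
\begin{proof}
Given $Y_{th}=y$, the next increment is $hX+\sqrt h\xi$, with $X$ drawn from the posterior. Apply the Donsker--Varadhan inequality with the test function $\ip{v_t}{\cdot}$, and then Hoeffding's lemma with $|\ip{v_t}X|\le\sqrt d\norm{v_t}$. The divergence between the increment laws under $p'$ and $p$ is at least
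\[
h\ip{v_t}{m'_t}-\Big(h\ip{v_t}{m_t}+\tfrac h2\norm{v_t}^2+\tfrac{h^2d}2\norm{v_t}^2\Big)=\tfrac h2(1-hd)\norm{v_t}^2 .
\]
The chain rule and data processing give $\EE_{\TT_{p'}}\frac h2\sum_t\norm{v_t}^2\le\KL(p'\|p)/(1-hd)$.

Let $S=\frac h2\sum_t\norm{\hu_t(y_t)}^2$. As $dp'/dp$ is bounded, the assumed mean-square bounds also hold under $p'$, up to a constant. The triangle inequality and Lemma~\ref{lem:disc} then give
\[
\EE_{\TT_{p'}}S\le\KL(p'\|p)+O(\sqrt\zeta),\qquad \TV(\PP_{\hu},\TT_{p'})=O(\sqrt\zeta).
\]
Run the chains for $u$ and $\hu$ with the same noise. They agree until the cutoff, which occurs with probability $\PP_{\hu}(S>\zeta^{-1/4})=O(\zeta^{1/4})$. Moreover,
\[
\KL(\PP_u\|\PP_0)\le\EE_{\hu}\min\{S,\zeta^{-1/4}\}\le\KL(p'\|p)+O(\zeta^{1/4}).
\]
Hence $V(u)\ge\EE_{p'}r-\tau\KL(p'\|p)-o(1)$. Subtracting this from \eqref{eq:Vstar} proves the regret bound. Finally, the terms in the cutoff rule can be computed from the history in parallel.
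\end{proof}

\begin{lemma}\label{lem:compare}
Let $p,\widetilde p$ be laws on $[-1,1]^d$ with denoisers $m,\widetilde m$. For $\gamma\ge0$ and $\omega>0$,
\[
\EE_p\norm{m(Y_\gamma,\gamma)-\widetilde m(Y_\gamma,\gamma)}^2\le16\,(d+1/\omega)\,H^2(p^{\gamma+\omega},\widetilde p^{\,\gamma+\omega}).
\]
\end{lemma}
\begin{proof}
Let $K_y,\widetilde K_y$ be the two laws of $Y_{\gamma+\omega}-Y_\gamma$ given $Y_\gamma=y$. Their means differ by $\omega(m-\widetilde m)$. Their second moments in any unit direction are at most $\omega+\omega^2d$. Factoring the difference of the densities as a difference of squares and using Cauchy--Schwarz gives
\[
\omega^2\norm{m-\widetilde m}^2\le4(\omega+\omega^2d)\,H^2(K_y,\widetilde K_y).
\]
By the triangle inequality in $L^2$, $(\EE_pH^2(K_{Y_\gamma},\widetilde K_{Y_\gamma}))^{1/2}$ is at most the Hellinger distance between the laws of $(Y_\gamma,Y_{\gamma+\omega})$ plus that between the laws of $Y_\gamma$. By the bridge property, each is at most $H(p^{\gamma+\omega},\widetilde p^{\,\gamma+\omega})$.
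\end{proof}

\subsection{Proof of Proposition~\ref{prop:param} and Theorem~\ref{thm:main}(i)}\label{app:upper}
\paragraph{Step 1: the exact correction.}
Fix $t$ and $y$, and let $\rho_\alpha=\EE[e^{\lambda\ip\alpha X}\mid Y_{th}=y]$. Tilting the posterior by $e^{\lambda\ip\alpha x}$ gives the posterior at $y+\lambda\alpha$. Therefore
\[
v_t(y)\coloneqq m'_t(y)-m_t(y)=\frac{\sum_\alpha\kappa_\alpha\rho_\alpha\,(m_t(y+\lambda\alpha)-m_t(y))}{\sum_\alpha\kappa_\alpha\rho_\alpha},
\qquad
\log\rho_\alpha=\int_0^1\lambda\ip\alpha{m_t(y+z\lambda\alpha)}\,dz .
\]
The denominator is $\EE[w_\lambda(X)|y]$, which is at least $w_-$ for large $d$. The numerator is $\mathrm{Cov}(X,w_\lambda(X)\,|\,y)$, which has norm $O(\sqrt d)$.

\paragraph{Step 2: the pointwise error.}
The queries in \eqref{eq:controller} have the form $y+\lambda b$, with $b$ in a fixed finite set. Let
\[
e_t(y)=\lambda^{q+1}+\sum_b\norm{(\hm_t-m_t)(y+\lambda b)}.
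\]
The $j$th derivative of the integrand in Step~1 is $\lambda^{j+1}$ times a cumulant of the bounded variable $\ip\alpha X$. So the quadrature error is $O(\lambda^{q+2})$. Both $\rho_\alpha$ and $\widehat\rho_\alpha$ are $O(1)$, and thus $|\widehat\rho_\alpha-\rho_\alpha|=O(\lambda e_t)$.

The error in the denominator is then $O(\lambda^{1-q}e_t)$, and taking the maximum with $w_-$ does not increase it. The error in the numerator is $O(\lambda^{-q}(1+\lambda\sqrt d)e_t)$. Since $\lambda\sqrt d\le1$, we obtain
\[
\norm{\hu_t(y)-v_t(y)}=O(\lambda^{-q}e_t(y))\qquad\text{whenever } th\ge d^{-1-\delta}.
\]

\paragraph{Step 3: the queries are typical.}
Let $\gamma=th\ge d^{-1-\delta}$, so that $\lambda^2/\gamma\le d^{-\delta}$. Given $X$, consider the log-likelihood ratio of $Y_\gamma+\lambda b$ against $Y_\gamma$. Under the shifted law it is Gaussian, with mean and variance $O(d^{-\delta})$. It exceeds $1$ with probability $e^{-\Omega(d^\delta)}$. Hence
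\[
\EE\norm{(\hm_t-m_t)(Y_\gamma+\lambda b)}^2\le3\,\EE\norm{(\hm_t-m_t)(Y_\gamma)}^2+4d\,e^{-\Omega(d^\delta)}.
\]
On the earlier steps, $\norm{\hu_t-v_t}^2\le4d$. Summing over $t$ and using $Th=d$, the total error is
\[
O\big(\lambda^{-2q}d^{-a}+\lambda^2d+d(d^{-1-\delta}+h)\big)+e^{-\Omega(d^\delta)}=O(d^{-\delta}),
\]
because $q+2q\delta-a=-\delta$. This proves Proposition~\ref{prop:param}.

\paragraph{Step 4: the regret.}
Lemma~\ref{lem:verify} gives $\Reg(u)\le\tau\KL(p'\|p^\star)+o(1)$. Let $\varphi=r/\tau-\log w_\lambda$, shifted to take values in $[0,\Delta]$ with $\Delta=\Delta_q+o(1)$. Write $\EE_{p'}\varphi=\pi\Delta$ with $\pi\in[0,1]$. By convexity of the exponential,
\[
\KL(p'\|p^\star)=\log\EE_{p'}e^\varphi-\EE_{p'}\varphi\le\log(1-\pi+\pi e^\Delta)-\pi\Delta\le\psi(\Delta).
\]
Continuity of $\psi$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}
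A \emph{scheme} is a pair of laws that encodes a sign $s$. For the analysis, let $s$ be uniform. Let $\theta,\theta'$ be its posterior means at levels $\gamma,\gamma'$, and put
\[
I=\EE\theta^2,\qquad I'=\EE\theta'^2,\qquad g=1-I/I'.
\]
We call $g$ the \emph{gap}. The pair $(\theta,\theta')$ is a martingale, so $\EE(\theta'-\theta)^2=I'-I$. We start from the scheme $x=s$ and use two operations:
\begin{itemize}
\item $\mathrm{Split}_M$ draws $M$ uniform signs conditioned on their product being $s$, and encodes each independently.
\item $\mathrm{Repeat}_M$ encodes $s$ independently $M$ times.
\end{itemize}
Under Split, the posterior mean is a product of $M$ independent posterior means. So $(I,I')$ becomes $(I^M,I'^M)$. Both operations preserve the symmetry of the laws of $\theta$ and $\theta'$.

\paragraph{Step 1: repetition loses a constant factor of the gap.}
Take two observations that are independent given $s$, with posterior means $\theta$ and $z$. Their combined posterior mean is $\Theta=(\theta+z)/(1+\theta z)$. Their joint law has density $1+\theta z$ with respect to the product of the marginals. Writing $\EE_\otimes$ for expectation under that product, we get
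\begin{equation}\label{eq:combine}
1-\EE\Theta^2=\EE_\otimes\,\phi_z(\theta),\qquad \phi_z(\theta)=\frac{(1-\theta^2)(1-z^2)}{1+\theta z},\qquad
-\phi_z''(\theta)=\frac{2(1-z^2)^2}{(1+\theta z)^3}\ge\frac{(1-z^2)^2}4 .
\end{equation}
Averaging over $\pm z$ replaces the denominator of $\phi_z$ by $1-\theta^2z^2\le1$. This gives the subadditivity $\EE\Theta^2\le\EE\theta^2+\EE z^2$.

Let $(I_M,I_M')$ be the values after $\mathrm{Repeat}_M$. We have $\EE[\theta'|s]=I's$. Estimating $s$ by the best multiple of $\sum_i\theta_i'$ therefore gives $I_M'\ge MI'/(1+(M-1)I')$.

Suppose $0<I'\le\frac14$, and choose the largest $M$ with $I_M'\le\frac12$. We call this \emph{balanced repetition}. The last bound gives $M\le1/I'$, and subadditivity gives $I_M'\ge\frac14$.

Now raise the $M$ copies from level $\gamma$ to level $\gamma'$ one at a time. At each stage, the posterior mean $z$ from the other copies has $\EE z^2\le\frac12$. By \eqref{eq:combine} and the martingale property, each stage increases $\EE\Theta^2$ by at least
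\[
\tfrac18\,\EE(1-z^2)^2\,(I'-I)\ge(I'-I)/32 .
\]
Since $I_M'\le MI'$, the new gap is at least $g/32$.

\paragraph{Step 2: amplifying the gap.}
For the scheme $x=s$ we have $d\theta=(1-\theta^2)\,dW$. The derivative of $\EE\theta^2$ in the level is $\EE(1-\theta^2)^2$, which lies in $[\frac12,1]$ on $[0,\frac14]$. Hence $\gamma'/2\le I'\le\gamma'$ and $g\ge1/(2n)$. One balanced repetition gives a scheme with at most $2/\gamma'$ coordinates, $I'\in[\frac14,\frac12]$ and $g\ge1/(64n)$.

A \emph{round} is $\mathrm{Split}_{128}$ followed by balanced repetition. It keeps $I'\in[\frac14,\frac12]$ and multiplies the length by at most $128\cdot4^{128}$. The new gap is at least
\[
\big(1-(1-g)^{128}\big)/32\ge\min\{2g,1/64\}.
\]
After $\lceil\log_2n\rceil$ rounds, $g\ge1/64$ and the length is $n^{O(1)}/\gamma'$.

\paragraph{Step 3: making both errors small.}
Apply $\mathrm{Split}_A$ with $A=\lceil64\log(32n)\rceil$. Now $I\le I'/(32n)$ and $I'\ge n^{-O(1)}$.

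Next apply $\mathrm{Repeat}_M$ with $M=\lceil4n/I'\rceil$. At level $\gamma$, subadditivity gives $I_M\le MI\le\frac14$. At level $\gamma'$, one copy has Bhattacharyya coefficient $\EE\sqrt{1-\theta'^2}\le\sqrt{1-I'}$. So the Bayes error from $M$ copies is at most $\frac12e^{-2n}$.

Finally apply $\mathrm{Split}_n$. At level $\gamma$, the total variation distance is $\EE|\theta|\le(4^{-n})^{1/2}=2^{-n}$. At level $\gamma'$, the Bayes error is at most $\frac n2e^{-2n}\le\frac122^{-n}$, so the distance is at least $1-2^{-n}$.

\paragraph{Step 4: computation.}
Each operation is a balanced binary tree of merges. A repetition merge is $Z_s=Z^{(1)}_sZ^{(2)}_s$. A splitting merge is $Z_s=\frac12(Z^{(1)}_+Z^{(2)}_s+Z^{(1)}_-Z^{(2)}_{-s})$. The whole tree has $D$ leaves and depth $O(\log D)$.\qed

\subsection{Proof of Proposition~\ref{prop:embed}}\label{app:embed}
\paragraph{Step 1: the data law.}
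Put $\omega=\gamma_0/(2J)$ and $\gamma_j=\gamma_0+2j\omega$ for $j\le J$, so that $\gamma_J=2\gamma_0$. Put $\gamma_{J+1}=\infty$. For $j\le J$, let $\sigma_{j,\pm}$ be given by Lemma~\ref{lem:gadget} with $n=4J$ and levels $(\gamma_j-\omega,\gamma_j)$. Let $\sigma_{J+1,\pm}=\mu_\pm$ and $s_{J+1}=s_J$.

Run the program and, given the signs, draw the blocks $X^{(j)}\sim\sigma_{j,s_j}$ independently. Place block $J+1$ in the first $k$ coordinates and pad with zeros. For a suitable $C_0$, the blocks fit in dimension $d=J^{C_0+\beta}$, and $h\le1/d\le\omega$.

Each $\sigma_{j,\pm}$ has a shallow denoiser. Indeed, for $j\le J$, the posterior probability that $x_i=+1$ is the value of $Z_\pm$ with $e^{-y_i}$ replaced by $0$, divided by $Z_\pm$. These circuits have no subtractions, so polynomially many bits give exponentially small relative error for $\norm y_\infty\le d^2$. Larger inputs have probability $e^{-\Omega(d^2)}$. The same applies to $\frac12(\sigma_{j,+}+\sigma_{j,-})$.

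For $j\le J$, comparing the computed values of $Z_+$ and $Z_-$ gives a shallow decoder $\widehat s_j$. The likelihood of its output is at least half that of the other sign. At any level $\gamma\ge\gamma_j$, and for either value of $s_j$, it errs with probability at most $2(1-\TV)\le2^{1-4J}$.

\paragraph{Step 2: the backbone.}
At level $\gamma$, let $j\ge1$ be the smallest index with $\gamma<\gamma_j$. The backbone acts on each block as follows.
\begin{itemize}
\item On a block $i<j$, it applies the denoiser of $\sigma_{i,\widehat s_i}$.
\item On block $j$, it applies the denoiser of $\frac12(\sigma_{j,+}+\sigma_{j,-})$ if $s_j$ is fresh. Otherwise it evaluates the one gate defining $s_j$ on the prompt and the decoded signs, and applies the denoiser for that sign.
\item On a block $i>j$, it applies the denoiser of $\sigma_{i,-}$.
\end{itemize}
All blocks are decoded in parallel, so this backbone is shallow.

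\paragraph{Step 3: accuracy.}
Let $\widetilde p_j$ be obtained from $p$ by redrawing each block $i>j$ from $\sigma_{i,-}$, and let $\widetilde m$ be its denoiser. On blocks $i>j$ we have $\hm=\widetilde m$. On blocks $i\le j$, both maps depend only on the noisy blocks $Y^{(\le j)}$, whose law is the same under $p$ and $\widetilde p_j$. On these blocks,
\[
\widetilde m=\EE[U\mid Y^{(\le j)}],\qquad\text{where } U=\EE[X^{(\le j)}\mid Y^{(\le j)},s_1,\dots,s_{j-1}].
\]
Also $\hm=U$ unless some decoder errs. Jensen's inequality gives
\[
\EE_p\norm{\hm-\widetilde m}^2\le4dJ\,2^{1-4J}.
\]

If $j=J+1$, then $\widetilde m=m$. Otherwise $\gamma+\omega\le\gamma_i-\omega$ for all $j<i\le J$, and $\gamma+\omega\le3\gamma_0$. Since $H^2$ is jointly convex, subadditive over products and nondecreasing in the level,
\begin{equation}\label{eq:hidden}
H^2(p^{\gamma+\omega},\widetilde p_j^{\,\gamma+\omega})\le2J\,2^{-4J}+H_0^2 .
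\end{equation}
Lemma~\ref{lem:compare} gives $\EE_p\norm{m-\widetilde m}^2\le32d\,(2J2^{-4J}+H_0^2)$. The steps with $j\le J$ have total length at most $3\gamma_0$, and all steps together have length $d$. Therefore
\[
\Lcal_p(\hm)\le192\,\gamma_0d\,(2J2^{-4J}+H_0^2)+8d^2J\,2^{1-4J},
\]
up to rounding. Since $\gamma_0d=J^{C_0}$, this proves (a) for large $J$.

For (b), choose $t_*h\in[\gamma_\ell,\gamma_\ell+\omega]$ and use the decoders $\widehat s_1,\dots,\widehat s_\ell$. Let $\mathbb Q$ be the law of the path up to $t_*$ under $\widetilde p_\ell$, which does not depend on $c$. The bound \eqref{eq:hidden} holds for $\widetilde p_\ell$ at level $t_*h$. The bridge property extends it to the path.\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}
If $\Delta_q=0$, a point mass with its exact denoiser satisfies the claim. So assume $\Delta_q>0$.

\paragraph{Step 1: two laws with equal moments.}
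Fix $0<\Delta'<\Delta_q$. No polynomial $w$ of degree at most $q$ satisfies $e^{r/\tau}\le w\le e^{\Delta'}e^{r/\tau}$ on $[-1,1]^k$. The constraints at the points of a $(q+1)^k$ grid confine $w$ to a compact set. Hence the constraints at some finite set of points are already infeasible.

By Farkas' lemma, there are nonnegative measures $\mu_\pm$ on this set that agree on all polynomials of degree at most $q$ and satisfy $\int e^{r/\tau}d\mu_+>e^{\Delta'}\int e^{r/\tau}d\mu_-$. Their masses are equal and nonzero, so we normalize both to probability measures. Put
\[
A_\pm=\EE_{\mu_\pm}e^{r/\tau},\qquad \Delta=\log(A_+/A_-)>\Delta' .
\]
Choose $\Delta'$, an integer $N=2^\ell$ and a multiple $\pi\in(0,1)$ of $1/N$ such that
\[
\Psi\coloneqq\log(1-\pi+\pi e^\Delta)-\pi\Delta\ge\psi(\Delta_q)-\eta/\tau .
\]
All these objects are now fixed.

For $\varepsilon=\sqrt\gamma\le1$, the density of $Y_\gamma/\varepsilon$ with respect to $\mathcal N(0,I_k)$ is
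\[
L_\pm(\xi)=\EE_{\mu_\pm}e^{\varepsilon\ip x\xi-\varepsilon^2\norm x^2/2}.
\]
The coefficient of $\varepsilon^j$ in the integrand is a polynomial of degree $j$ in $x$. Taylor's theorem gives $|L_+-L_-|\le\varepsilon^{q+1}e^{O(1+\norm\xi)}$. Also $L_-\ge e^{-O(1+\norm\xi)}$. Thus
\begin{equation}\label{eq:moment}
H^2(\mu_+^\gamma,\mu_-^\gamma)\le\EE_\xi\big[(L_+-L_-)^2/L_-\big]=O(\gamma^{q+1}).
\end{equation}

\paragraph{Step 2: the instance.}
Let $F$ be a $\{\pm1\}$-valued polynomial-time function with no shallow circuits. We discard the input lengths $n$ on which it is constant. A prompt is $c=(c_1,\dots,c_N)$ with $c_j\in\{0,1\}^n$. The program draws $\ell$ fresh signs, which encode a uniform index $b\in\{1,\dots,N\}$. It then computes $s_J=F(c_b)$ gate by gate. We pad it so that $J\ge Nn$ is an increasing polynomial in $n$.

Apply Proposition~\ref{prop:embed} with $\beta(q+1-a)>C_0(1+a)$. By \eqref{eq:moment}, for large $n$,
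\[
\Lcal_p(\hm)=O(J^{C_0-\beta(q+1)})\le d^{-a}.
\]
Let $G(c)=\{j:F(c_j)=+1\}$, and call $c$ \emph{balanced} if $|G(c)|=\pi N$. Let $\widehat b$ be the index decoded from $y_{t_*}$.

Suppose, for a contradiction, that a shallow controller $u$ has $\Reg(u)\le\tau(\Psi-\eta')$ for some $\eta'>0$, all large $n$ and all balanced prompts.

\paragraph{Step 3: the controller must favor good indices.}
Let $\Phi=r(\widehat x)/\tau-\log A_{F(c_{\widehat b})}$, a bounded function of the path. We have $\EE[e^{r(X)/\tau}/A_{s_J}]=1$. By \eqref{eq:output}, \eqref{eq:Vstar} and Proposition~\ref{prop:embed}(b), it follows that $\EE_0e^\Phi=1+o(1)$. The Donsker--Varadhan inequality $\EE_u\Phi-\KL(\PP_u\|\PP_0)\le\log\EE_0e^\Phi$ now gives
\[
V(u)/\tau\le\log A_-+\Delta\,\PP_u(\widehat b\in G(c))+o(1).
\]
For balanced $c$, \eqref{eq:Vstar} gives $V^\star/\tau=\log A_-+\log(1-\pi+\pi e^\Delta)+o(1)$. With $\epsilon=\eta'/(4\Delta)$, we conclude that for large $n$,
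\begin{equation}\label{eq:bias}
\PP_u(\widehat b\in G(c))\ge\pi+2\epsilon\qquad\text{for all balanced }c .
\end{equation}
The regret bound and $V^\star\ge\min r$ also give $\KL(\PP_u\|\PP_0)\le K_0\coloneqq\osc r/\tau+\Psi$.

\paragraph{Step 4: a shallow circuit estimates the law of $\widehat b$.}
Simulating the controlled chain would take many sequential steps, so we use importance sampling. The likelihood ratio of $\PP_u$ to $\PP_0$ over the first $t_*$ steps is
\[
\Lambda_c=\exp\Big(\sum_{t<t_*}\Big[\ip{u_t}{y_{t+1}-y_t-h\hm_t(y_t)}-\tfrac h2\norm{u_t}^2\Big]\Big).
\]
On a given path, all its terms can be evaluated in parallel.

For $K>1$ we have $\PP_0(\Lambda_c>K)\le1/K$. Data processing then gives $\PP_u(\Lambda_c>K)\le(K_0+\log2)/\log K$. By Proposition~\ref{prop:embed}(b) and \eqref{eq:Vstar}, the first $t_*$ steps of $\PP_0$ are within $o(1)$ of $\mathbb Q$. Hence, for balanced $c$ and every $j$,
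\[
\Big|\PP_u(\widehat b=j)-\EE_{\mathbb Q}\big[\min\{\Lambda_c,K\}\mathbf 1\{\widehat b=j\}\big]\Big|\le\frac{K_0+\log2}{\log K}+K\cdot o(1).
\]
Take $K$ to be a large constant. There are at most $2^{Nn}$ prompts, and $\mathbb Q$ does not depend on the prompt. By Hoeffding's inequality and a union bound, one list of $O(n)$ paths approximates all these expectations to any prescribed constant accuracy.

Hard-wire this list, and divide the $N$ empirical averages by their sum whenever it exceeds $1$. We obtain a shallow circuit $c\mapsto\nu_c\in[0,1]^N$ with $\sum_j\nu_c(j)\le1$ for every prompt. By \eqref{eq:bias}, the accuracy can be chosen so that
\begin{equation}\label{eq:nu}
\nu_c(G(c))\coloneqq\sum_{j\in G(c)}\nu_c(j)\ge\pi+\epsilon\qquad\text{for all balanced }c .
\end{equation}

\paragraph{Step 5: a shallow circuit computes $F$.}
A \emph{test} is a map $c_j\mapsto\nu_c(G)$ obtained by fixing a set $G$, an index $j$ and all other components of $c$. There are finitely many tests. They take values in $[0,1]$ and obey common bounds on size and depth.

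Let $D_\pm$ be arbitrary laws on $F^{-1}(\pm1)\cap\{0,1\}^n$, and let $G$ be a uniform subset of size $\pi N$. Draw the components of $c$ independently, from $D_+$ inside $G$ and from $D_-$ outside. Then $\EE\nu_c(G)\ge\pi+\epsilon$ by \eqref{eq:nu}. If all components are instead drawn from $D_-$, then $c$ is independent of $G$ and $\EE\nu_c(G)\le\pi$. Changing one component at a time and fixing the others, we find a test $\chi$ with
\[
\EE_{D_+}\chi-\EE_{D_-}\chi\ge\epsilon/N .
\]
This holds for every pair $(D_+,D_-)$. By the minimax theorem, some mixture $\overline\chi$ of tests satisfies
\[
\min_{F=+1}\overline\chi-\max_{F=-1}\overline\chi\ge\epsilon/N .
\]
By Hoeffding's inequality, an average of $O(n)$ tests is within $\epsilon/(3N)$ of $\overline\chi$ on all $2^n$ inputs. Thresholding this average computes $F$. Since $d=n^{O(1)}$, the circuit is shallow, which is a contradiction. Hence $\limsup_d\max_c\Reg(u)\ge\tau\Psi$, with the maximum taken over balanced prompts.

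\paragraph{Step 6: a deep controller succeeds.}
Given $c$, a polynomial-size circuit can run the program for all $N$ values of $b$. Both $p$ and $p^\star$ are then explicit mixtures of $N$ products of block laws. Their denoisers $m$ and $m^\star$ follow from the block partition functions in polynomial size. Lemma~\ref{lem:verify} with $p'=p^\star$ and $\hu=m^\star-m$ gives regret $o(1)$.\qed

\subsection{Proof of Corollaries~\ref{cor:parity} and~\ref{cor:score}}\label{app:cor}
For Corollary~\ref{cor:parity}, take $k=J$ and $r(x)=\mathbf 1\{\prod_{i\le k}x_i>0\}$. Let $\mu_\pm$ be uniform on $\{x\in\{\pm1\}^k:\prod_ix_i=\pm1\}$. This is $\mathrm{Split}_J$ applied to a single coordinate. So its denoisers are shallow, and $H_0^2\le2(3\gamma_0)^{J/2}$. With $\beta=1$, Proposition~\ref{prop:embed} gives $\Lcal_p(\hm)\le2^{-d^{\Omega(1)}}$.

The estimate \eqref{eq:output} still holds, because one of the $k$ signs is flipped with probability at most $ke^{-d/2}$. Apart from boundedness, Lemma~\ref{lem:verify} and Steps 3--6 above use no other property of $r$. Apply them to the program of Step~2 with $N=2$, $\pi=\frac12$, $A_-=1$ and $\Delta=1/\tau$. On balanced prompts,
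\[
V(0)=\tfrac12+o(1),\qquad V^\star=\tau\log\frac{1+e^{1/\tau}}2+o(1),\qquad \tau\Psi=\tau\log\frac{1+e^{1/\tau}}2-\frac12 .
\]
The lower bound $\tau\Psi$ on the regret is therefore the stated upper bound on $V(u)$.

For Corollary~\ref{cor:score}, suppose a shallow $f$ has $\max_c\Lcal_{p^\star}(f)\to0$. The density ratios between $p$ and $p^\star$ are bounded in both directions. So $\hu=f-\hm$ satisfies the hypothesis of Lemma~\ref{lem:verify} with $p'=p^\star$. This yields a shallow controller with regret $o(1)$ on every prompt, contradicting the lower bound.\qed

\end{document}
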